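# A Short Proof of the Error Bound for Value-Aware Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite-sample guarantee of Farahmand, Barreto, and Nikovski for value-aware model learning. We give a short, self-contained proof that needs neither a concentration theorem nor an entropy integral. Its main step is a one-parameter recursion for an exponential moment, obtained by splitting a set once and rescaling the pieces. The resulting bound implies the original one, has explicit constants, and does not depend on the number of features. We also show by example that a norm inequality used in the original proof is a real requirement on the capacity assumption.

## 1 INTRODUCTION

A model-based reinforcement learning agent estimates the transition kernel $\mathcal P^*$ of its environment and then plans with the estimate. A value-based planner uses this estimate only to compute expectations of value functions. Value-Aware Model Learning (VAML) [Farahmand et al., 2017] therefore fits these expectations rather than the whole next-state distribution.

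The main result of that paper is its Theorem 2. It concerns value functions that are linear in $p$ features and a model space of radius $B$ with polynomial metric entropy. Given $n$ samples, with probability at least $1-\delta$, the loss of VAML exceeds the best loss in the model space by at most

$$c(1+B^\alpha)\,p\sqrt{\frac{\log(p/\delta)}{n}}+\frac{16\log(4/\delta)}{3n}. \tag{1}$$

The model space need not be convex and need not contain $\mathcal P^*$.

The original proof controls two empirical processes through three propositions. It quotes a maximal inequality for weighted sums, a Talagrand-type concentration bound, and Dudley's entropy integral. The textbook analysis of empirical risk minimization is shorter, since it treats a single process. After symmetrization, however, it still needs a maximal inequality for finite classes, a chaining argument to bound the mean, and McDiarmid's inequality to bound the deviation. How much of this is needed?

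We replace all three by one observation. If a set has polynomial entropy, then so does a magnified piece of it, with a larger constant. For a logarithmic exponential moment $\Psi$, this gives

$$\Psi(h)\le 3h+\tfrac12\Psi(\rho h)\qquad\text{with }\rho<2,$$

and a geometric series then controls the mean and the deviation together. The only probabilistic inequalities we use are those of Jensen, Cauchy–Schwarz, and Markov.

Section 2 recalls the estimator, and Section 3 contains the whole proof. Section 4, on which the proof does not depend, explains how the norm in the entropy assumption has to be read. Section 5 discusses earlier work.

## 2 THE VALUE-AWARE LOSS

Let $\mathcal X$ and $\mathcal A$ be the state and action spaces, and let $\mathcal Z=\mathcal X\times\mathcal A$. For a kernel $\mathcal P$ we write $\mathcal P_z=\mathcal P(\cdot|z)$, and for a signed measure $\mu$ we write $\mu f=\int f\,\mathrm d\mu$. A *transition* is a pair $W=(Z,X')$ with $Z\sim\nu$ and $X'\sim\mathcal P^*_Z$. The dataset $\mathcal D_n=(W_1,\dots,W_n)$ consists of independent transitions.

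The value function space is

$$\mathcal F=\{\phi^\top\theta:\|\theta\|_2\le R\},\qquad \phi:\mathcal X\to\mathbb R^p,\qquad \sup_x\|\phi(x)\|_2\le1.$$

Farahmand et al. [2017] denote both this radius and the radius of the model space by $B$, and their proof takes the former to be 1. We keep the two apart.

Since $\sup_{V\in\mathcal F}|\mu V|=R\|\mu\phi\|_2$, the value-aware loss is

$$\mathbb E\Big[\sup_{V\in\mathcal F}|(\mathcal P_Z-\mathcal P^*_Z)V|^2\Big]=R^2L(\mathcal P),\qquad L(\mathcal P)=\int\|(\mathcal P_z-\mathcal P^*_z)\phi\|_2^2\,\mathrm d\nu(z). \tag{2}$$

For the same reason, the VAML estimate in a model space $\mathcal M$ is

$$\hat{\mathcal P}\in\operatorname*{argmin}_{\mathcal P\in\mathcal M}\ \sum_{i=1}^n\ell(W_i;\mathcal P),\qquad \ell((z,x');\mathcal P)=\|\mathcal P_z\phi-\phi(x')\|_2^2\in[0,4]. \tag{3}$$

As in the original analysis, the minimum is assumed to be attained. We take $\hat{\mathcal P}_z\phi$ to be measurable in $(\mathcal D_n,z)$.

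The conditional mean of $\phi(X')$ given $Z$ is $\mathcal P^*_Z\phi$. Expanding the square therefore gives

$$\mathbb E[\ell(W;\mathcal P)]=L(\mathcal P)+\mathbb E[\ell(W;\mathcal P^*)]. \tag{4}$$

## 3 STATISTICAL ANALYSIS BY RESCALING

The model space is a ball $\mathcal M=\{\mathcal P\in\mathcal M_0:J(\mathcal P)\le B\}$ of a pseudo-norm $J$ on a family of kernels $\mathcal M_0$. Its size is measured in the empirical distances

$$d_{z_{1:n}}(\mathcal P,\mathcal P')=\Big(\frac1n\sum_{i=1}^n\|\mathcal P_{z_i}-\mathcal P'_{z_i}\|^2\Big)^{1/2}.$$

Here $\|\cdot\|$ may be any norm or seminorm on signed measures such that, for some $\kappa>0$,

$$\|(\mathcal P_z-\mathcal P'_z)\phi\|_2\le\kappa\,\|\mathcal P_z-\mathcal P'_z\|\qquad(\mathcal P,\mathcal P'\in\mathcal M,\ z\in\mathcal Z). \tag{5}$$

The original proof uses (5) with $\kappa=1$. That value is valid for the total variation norm $\|\cdot\|_1$. For the $L_2(\lambda)$-norm of densities, Cauchy–Schwarz gives (5) whenever $\kappa^2\ge\int\|\phi\|_2^2\,\mathrm d\lambda$, so $\kappa=1$ is also valid if $\lambda$ is a probability measure. Section 4 shows that the original theorem is false if (5) is dropped.

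**Assumption A1 (Capacity of the Model Space)** For some $C>0$ and $0<\alpha<1$, the number of balls of radius $u$ needed to cover $\mathcal M$ satisfies

$$\log\mathcal N(u,\mathcal M,d_{z_{1:n}})\le C(B/u)^{2\alpha}\qquad(u>0,\ z_{1:n}\in\mathcal Z^n).$$

We use two constants that depend only on $\alpha$:

$$\rho=4^{\alpha/(1+\alpha)}\in(1,2),\qquad K=\frac{6}{2-\rho}.$$

**Theorem 1.** *In the setting above, suppose that Assumption A1 holds. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathbb E\Big[\sup_{V\in\mathcal F}|(\hat{\mathcal P}_Z-\mathcal P^*_Z)V|^2\Big]\le\inf_{\mathcal P\in\mathcal M}\mathbb E\Big[\sup_{V\in\mathcal F}|(\mathcal P_Z-\mathcal P^*_Z)V|^2\Big]+8(K+1)R^2\sqrt{\frac{2C(2\kappa B)^{2\alpha}+\log(1/\delta)}{n}},$$

*where the expectations are over an independent $Z\sim\nu$.*

This implies Theorem 2 of Farahmand et al. [2017]. Indeed, since $\sqrt{a+b}\le\sqrt a+\sqrt b$, the estimation error above is at most $c(1+B^\alpha)\sqrt{\log(p/\delta)/n}$, where

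$$c=8(K+1)R^2\max\Big\{1,\ (2\kappa)^\alpha\sqrt{2C/\log(p/\delta)}\Big\}.$$

This is (1) without the factor $p$ and without the second term. The original statement chooses $c$ after $\delta$. If $p\ge2$ or $\delta\le1/2$, one may replace $\log(p/\delta)$ by $\log 2$ in the formula for $c$, which makes it independent of both.

The dimension plays no role in the proof, so $\phi$ may also take values in a separable Hilbert space. This confirms the original authors' expectation that the dependence on $p$ could be reduced.

*Proof of Theorem 1.* Call a nonempty subset $T$ of the Euclidean unit ball of $\mathbb R^n$ ***$h$-small*** if, for every $u>0$, it is a union of at most $\exp(hu^{-2\alpha})$ sets of diameter at most $u$. Let $\sigma$ be uniform on $\{-1,+1\}^n$. Proposition 2, proved below, shows that every $h$-small set satisfies

$$\mathbb E\sup_{t\in T}e^{\sqrt h\,\langle\sigma,t\rangle}\le e^{Kh}. \tag{6}$$

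We apply this with $h=2C(2\kappa B)^{2\alpha}+\log(1/\delta)$.

Fix $\tilde{\mathcal P}\in\mathcal M$ and let $g(w;\mathcal P)=\ell(w;\mathcal P)-\ell(w;\tilde{\mathcal P})\in[-4,4]$. Independently of $\sigma$, draw $2n$ independent transitions $W_1^\pm,\dots,W_n^\pm$. Define

$$t(\mathcal P)=\frac1{8\sqrt n}\Big(g(W_i^+;\mathcal P)-g(W_i^-;\mathcal P)\Big)_{i=1}^n,\qquad T=\{t(\mathcal P):\mathcal P\in\mathcal M\}.$$

We first check that $T$ is $h$-small. It lies in the unit ball because $|g|\le4$. The square function is 4-Lipschitz on $[0,2]$, so (5) gives $|g(w;\mathcal P)-g(w;\mathcal P')|\le4\kappa\|\mathcal P_z-\mathcal P'_z\|$ for $w=(z,x')$. Hence

$$\|t(\mathcal P)-t(\mathcal P')\|_2\le\frac\kappa2\Big(d_{Z^+_{1:n}}(\mathcal P,\mathcal P')+d_{Z^-_{1:n}}(\mathcal P,\mathcal P')\Big).$$

Cover $\mathcal M$ by balls of radius $u/(2\kappa)$ in each of these two distances, and intersect the two covers. By Assumption A1, this gives at most $\exp(2C(2\kappa B/u)^{2\alpha})\le\exp(hu^{-2\alpha})$ sets. Their images under $t$ have diameter at most $u$, as required.

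Now take $\mathcal D_n=(W_i^{-\sigma_i})_{i=1}^n$ as the dataset. It has the correct distribution, and $(W_i^{\sigma_i})_{i=1}^n$ is an independent copy of it. We have

$$8\sqrt n\,\langle\sigma,t(\hat{\mathcal P})\rangle=\sum_{i=1}^n g(W_i^{\sigma_i};\hat{\mathcal P})-\sum_{i=1}^n g(W_i^{-\sigma_i};\hat{\mathcal P}).$$

Let $\Delta=L(\hat{\mathcal P})-L(\tilde{\mathcal P})$. Given $\mathcal D_n$, the first sum has mean $n\Delta$ by (4). The second sum is nonpositive by (3). Thus $\sqrt n\,\Delta/8\le\mathbb E[\langle\sigma,t(\hat{\mathcal P})\rangle\mid\mathcal D_n]$, and Jensen's inequality gives

$$\mathbb E\,e^{\sqrt{nh}\,\Delta/8}\le\mathbb E\,e^{\sqrt h\,\langle\sigma,t(\hat{\mathcal P})\rangle}\le e^{Kh}.$$

The last step is (6), applied conditionally on the $2n$ transitions. This conditioning fixes $T$ and leaves $\sigma$ uniform. By Markov's inequality,

$$\mathbb P\Big\{L(\hat{\mathcal P})>L(\tilde{\mathcal P})+8(K+1)\sqrt{h/n}\Big\}\le e^{-h}\le\delta.$$

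These events increase along a sequence of models $\tilde{\mathcal P}$ whose losses decrease to $\inf_{\mathcal M}L$. The same bound therefore holds with the infimum in place of $L(\tilde{\mathcal P})$, and (2) completes the proof. □

**Proposition 2.** *For every $h>0$, every $h$-small set satisfies (6).*

*Proof.* Let $\Psi(h)$ be the supremum, over all $h$-small $T\subset\mathbb R^n$, of the logarithm of the left side of (6). Since $\langle\sigma,t\rangle\le\sqrt n$, we have $\Psi(h)\le\sqrt{nh}$. Put $r=2^{-1/(1+\alpha)}$, so that

$$r^{-2\alpha}=\rho=(2r)^2.$$

Split an $h$-small set $T$ into at most $e^{\rho h}$ nonempty pieces of diameter at most $r$. Write a piece as $s+rS$, where $s$ is one of its points. Then $S$ lies in the unit ball. Moreover, $S$ is $\rho h$-small: splitting $T$ at diameter $ru$ splits $S$ at diameter $u$ into at most $\exp(h(ru)^{-2\alpha})=\exp(\rho hu^{-2\alpha})$ sets. By Cauchy–Schwarz and $2r=\sqrt\rho$,

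$$\mathbb E\sup_{t\in s+rS}e^{\sqrt h\langle\sigma,t\rangle}\le\Big(\mathbb E\,e^{2\sqrt h\langle\sigma,s\rangle}\Big)^{1/2}\Big(\mathbb E\sup_{v\in S}e^{\sqrt{\rho h}\langle\sigma,v\rangle}\Big)^{1/2}\le e^{h+\Psi(\rho h)/2}.$$

Here we used $\mathbb E\,e^{2\sqrt h\langle\sigma,s\rangle}=\prod_i\cosh(2\sqrt h\,s_i)\le e^{2h}$, which follows from $\cosh x\le e^{x^2/2}$. Summing over the pieces and using $1+\rho\le3$, we obtain

$$\Psi(h)\le3h+\tfrac12\Psi(\rho h). \tag{7}$$

Applying (7) $k$ times gives

$$\Psi(h)\le3h\sum_{j=0}^{k-1}(\rho/2)^j+2^{-k}\sqrt{n\rho^kh}.$$

Since $\rho<2$, the right side tends to $Kh$ as $k\to\infty$. □

## 4 ON THE NORM IN THE CAPACITY ASSUMPTION

Farahmand et al. [2017] write the squared norm of a signed measure $\mu$ as $\int|\mu(\mathrm dy)|^2$. In their Proposition 5 they derive (5), with $\kappa=1$, from Jensen's inequality. This is correct for densities with respect to a probability measure.

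Their Appendix B, however, uses the unweighted $\ell_2$-norm on a countable state space. In that norm, two widely spread distributions are close even if their feature means are far apart. The next example shows that the theorem itself then fails, so no proof can simply omit (5).

**Proposition 3.** *Let $\nu$ be a distribution on $\{1,2,\dots\}$ with $\nu(1)\ge\nu(2)\ge\cdots$, and let $\tau_m=\sum_{x>m}\nu(x)$. There is a problem with a countable state space, one action, sampling distribution $\nu$, and $p=R=1$ such that:*

1. *Assumption A1 holds for the unweighted $\ell_2$-norm, with $B=C=1$ and $\alpha=1/2$.*
2. *For every $n$, almost surely, the minimum in (3) is attained and every minimizer satisfies $L(\hat{\mathcal P})\ge\inf_{\mathcal M}L+\tau_n^2/2$.*

*If $\nu$ has finite support, the state space can be taken finite.*

*Proof.* Let $\mathcal X=\{1,2,\dots\}$ and $\phi(x)=\mathbb I\{x\text{ is even}\}$. Let $\mathcal P^*$ always move to state 1, so that $\phi(X')=0$. List the nonempty finite subsets of the support of $\nu$ as $S_1,S_2,\dots$, and put

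$$b_m=\frac{1+\tau_m}2,\qquad f_k(x)=\sqrt{1-b_{|S_k|}\,\mathbb I\{x\in S_k\}}.$$

Let $\mathcal P^{(k)}_x$ spread mass $f_k(x)$ evenly over the first $4^k$ even states, and the remaining mass evenly over the first $4^k$ odd states. Take $\mathcal M=\mathcal M_0=\{\mathcal P^{(k)}\}_k$ and $J(\mathcal P)=\sup_z\|\mathcal P_z\|_1$, which equals 1 for every model. If $\nu$ has finite support, only finitely many states are used.

Each $\mathcal P^{(k)}_x$ has $\ell_2$-norm at most $2^{-k}$. The ball of radius $2^{1-k}$ around $\mathcal P^{(k)}$ therefore contains all later models, so $k$ balls of this radius cover $\mathcal M$. Given $u>0$, take the least $k\ge1$ with $2^{1-k}\le u$. Either $k=1$, or $\log k\le2^{k-2}<1/u$. This proves the first claim. The entropy bound also holds for all other radii $B$, since every ball of $J$ is either empty or equal to $\mathcal M$.

Let $\nu_n$ be the empirical distribution of the sampled states, and let $D$ be its support. The model indexed by $S$ has loss $1-b_{|S|}\nu(S)$ and average empirical loss $1-b_{|S|}\nu_n(S)$. A set disjoint from $D$ has larger empirical loss than $D$. Any other set $S\not\subset D$ has larger empirical loss than $S\cap D$, because $b_{|S\cap D|}>b_{|S|}$.

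Hence minimizers exist, and each is indexed by a subset of $D$ of some size $m\le n$. Such a set has $\nu$-mass at most $1-\tau_m$, so

$$L(\hat{\mathcal P})\ge1-b_m(1-\tau_m)=\frac{1+\tau_m^2}2\ge\frac{1+\tau_n^2}2.$$

On the other hand, the sets $\{1,\dots,m\}$ within the support have loss $(1+\tau_m^2)/2$. Thus $\inf_{\mathcal M}L\le1/2$. □

With $\tau_m=(m+1)^{-1/8}$, one fixed problem has excess loss at least $\frac12(n+1)^{-1/4}$ for all $n$. This eventually exceeds (1), whatever the value of $c$.

With $\nu$ uniform on $2n$ states, the state space is finite and the excess loss is at least $1/8$. For the unweighted norm on finite spaces, the constant therefore cannot be uniform in $|\mathcal X|$. Theorem 1 covers that case with $\kappa=\sqrt{|\mathcal X|}$.

## 5 DISCUSSION AND FUTURE WORK

We derived the VAML error bound from one symmetrization and one recursion. The parameter $h$ carries both the capacity and the confidence level, which is why no separate concentration step appears. The condition $\alpha<1$ enters only through $\rho<2$.

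The closest earlier argument is the standard one recalled in Section 1, which combines the inequality of McDiarmid [1989] with the entropy bound of Dudley [1967]; see Boucheron et al. [2013]. Applied to the scalar loss (3), it also removes the dependence on $p$, so that improvement is not special to our method. Balázs et al. [2016] develop chaining bounds for empirical risk minimization in unbounded settings, and Park and Muandet [2022] treat Hilbert-space-valued functions. Later work on decision-aware model learning, such as Farahmand [2018] and Voloshin et al. [2021], analyzes other estimators.

Several of our ingredients are classical. Random exchange with a second sample goes back to Vapnik and Chervonenkis [1971]. We use it in the form of Steinke and Zakynthinou [2020], where the signs select the training set. Symmetrizing inside an exponential moment is also standard; see, e.g., Lemma 28 of Dupuis et al. [2024].

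The statement of Proposition 2 is known up to constants. It follows from versions of chaining that control Orlicz norms, tails, or moments directly [Pollard, 1990; van de Geer, 2000; Dirksen, 2015], and these also avoid McDiarmid's inequality. Their proofs build a sequence of nets, decompose each point into links, bound the largest link at every level, and then combine the levels.

Unrolling (7) produces a tree of nested pieces, so our argument belongs to the same multiscale family; compare Talagrand [2001] and van de Geer and Lederer [2013]. Our contribution is the reduction to (7), which we have not seen elsewhere. Taking the worst case over a family of sets that is closed under rescaling leaves only one split to analyze. No nets have to be linked, and no failure probability has to be divided among levels.

The reduction uses the power-law form of Assumption A1, and it does not give the entropy integral for general covering numbers. It would be interesting to know whether a localized version gives an equally short proof of faster rates when $\mathcal P^*\in\mathcal M$.
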